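\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\EE}{\mathbb E}\newcommand{\rr}{\mathbb R}\newcommand{\TT}{\mathbb T}
\newcommand{\CU}{\mathcal U}\newcommand{\CK}{\mathcal K}\newcommand{\CY}{\mathcal Y}
\newcommand{\CN}{\mathcal N}\newcommand{\CI}{\mathcal I}\newcommand{\CJ}{\mathcal J}
\newcommand{\CE}{\mathcal E}\newcommand{\CV}{\mathcal V}
\newcommand{\sA}{\mathsf A}\newcommand{\sM}{\mathsf M}\newcommand{\sQ}{\mathsf Q}
\newcommand{\sS}{\mathsf S}\newcommand{\sK}{\mathsf K}\newcommand{\sW}{\mathsf W}
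\newcommand{\sH}{\mathsf H}\newcommand{\sC}{\mathsf C}\newcommand{\sG}{\mathsf G}
\newcommand{\sT}{\mathsf T}\newcommand{\sX}{\mathsf X}\newcommand{\sE}{\mathsf E}
\newcommand{\sP}{\mathsf P}
\newcommand{\Di}{\mathfrak D}\newcommand{\bDi}{\bar{\mathfrak D}}
\newcommand{\bu}{\mathbf u}\newcommand{\Dl}{\Delta}\newcommand{\e}{\varepsilon}
\newcommand{\bom}{\bar\omega}
\DeclareMathOperator{\up}{up}\DeclareMathOperator{\low}{low}\DeclareMathOperator{\diag}{diag}

\title{Logarithmic regularity thresholds for time-inconsistent linear quadratic mean field games with boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the theory of time-inconsistent linear-quadratic mean-field games in Hilbert spaces extends beyond bounded control operators. The control operator is only assumed admissible, which allows boundary control. The cost weights are monotone in the initial time, and the interaction satisfies a sign condition. Suppose that the individual weights have modulus of continuity $|\log r|^{-p}$ with $p>4$, and the interaction weights $|\log r|^{-q}$ with $q>2$. For a short horizon or a weak coupling, we prove that there is a unique affine closed-loop equilibrium, defined by vanishing total regret, and that the multiperson differential games converge to it. Both exponents are sharp. For a transport equation with scalar boundary control, on any horizon, we construct a game with $q=2$ and arbitrarily weak coupling that has no such equilibrium. We also construct a game with $p=4$ and no coupling that has a continuum of equilibria, each a limit of multiperson games. For $\alpha$-H\"older weights, the worst-case order of convergence is exactly $\alpha/2$.
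\end{abstract}

\section{Introduction}
When a cost depends on the time at which it is evaluated, a plan that is optimal today may be abandoned tomorrow. Strotz \cite{Str55} and Pollak \cite{Pol68} proposed to treat the successive selves of the controller as the players of a game. Yong \cite{Yon12,Yon17} turned this idea into a constructive method for stochastic control: one solves a game with finitely many selves by backward induction and then refines the time partition.

For linear-quadratic (LQ) problems, the limit is described by an equilibrium Riccati equation; see \cite{Yon17,CCPW} in finite dimensions. Dou and L\"u \cite{DL20} carried out the construction for stochastic evolution equations whose cost weights are monotone in the initial time. First-order convergence of discrete equilibria has been proved for a class of smooth diffusion problems in \cite{Des26}.

Mean-field games (MFGs) \cite{LL07,HMC06} add a second equilibrium condition, between the agent and the population. Time-inconsistent MFGs are studied, for example, in \cite{BW,BWYZ}. Time-consistent LQ MFGs in Hilbert spaces are treated by Federico, Ghilli and Gozzi \cite{FGG} and by Liu and Firoozi \cite{LF26}.

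Recently, Qian \cite{Qian} joined these lines of work. For time-inconsistent LQ MFGs in Hilbert spaces, that paper proves that the multiperson games converge, that the limiting system has a unique solution, and that this solution gives a closed-loop equilibrium. The hypotheses are monotonicity of the weights, a sign condition on the interaction, and a Riccati bound which holds for a short horizon or a weak coupling. The weights need only be continuous.

The control operator in \cite{DL20,Qian} is bounded, and the estimates depend on its norm. In models with age, delay or spatial structure, however, the control often acts at a boundary. Time-consistent LQ control is classical for such systems \cite{LT00}, so it is natural to ask whether the conclusions of \cite{Qian} extend to them. We show that they do not in general, and we locate the regularity at which they break down.

Specifically, we keep the model of \cite{Qian} and allow any admissible control operator. We call the weights $Q,\bar Q,R,F,\bar F$ of the quadratic terms \emph{individual}, and the operators $\bar S,\bar G$ applied to the population mean \emph{interaction weights}. Let $\omega$ and $\bom$ be their moduli of continuity in the initial time.

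There are three main results. First, under the monotonicity and sign conditions, and for a short horizon or a weak coupling, an affine equilibrium exists, is unique, and is the limit of the multiperson games, provided
\begin{equation}\label{dini}
\int_0^1\sqrt{\bom(r)}\,\frac{dr}{r}<\infty,\qquad \int_0^1\sqrt{\omega(r)}\,\log\frac1r\,\frac{dr}{r}<\infty .
\end{equation}
For $\alpha$-H\"older weights the order of convergence is $\alpha/2$, which is optimal in the worst case. Second, the first condition in \eqref{dini} is optimal among moduli with $\bom(r)/\sqrt r$ nonincreasing. When it fails, an arbitrarily weak interaction can leave the game without an equilibrium, on any horizon. Third, the second condition is optimal in the scale $|\log r|^{-p}$. At $p=4$ there can be a continuum of equilibria, and the limit of the multiperson games can depend on the partitions.

Compared with \cite{DL20,Qian}, we allow unbounded control operators and prove uniqueness among all affine closed-loop strategies. In exchange, we require \eqref{dini}, we use a summed form of the equilibrium condition, and we do not derive a Riccati equation. We know of no earlier result on time-inconsistent LQ problems with unbounded control operators, with or without interaction.

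The proofs describe a multiperson game by a chain of oblique projections in the space of trajectories. Monotonicity and the regularity of the weights give this chain bounded quadratic variation, and the equilibrium condition becomes a Stieltjes integral against it. The tools are classical: Young's integration argument \cite{You36}, the Rademacher--Menshov dyadic decomposition, and the logarithmic growth of triangular truncation on the discrete Hilbert transform \cite{KP70}. The last was used for operator-valued Carleson embeddings in \cite{NPTV}. Our third result passes an indeterminacy backward through infinitely many selves, as in the infinite-horizon examples of \cite{KS03,Kar07}. Here this happens in finite time, with continuous monotone weights.

Section~\ref{sec:main} sets up the model and states the theorems. Section~\ref{sec:traj} rewrites the game in the space of trajectories. Sections~\ref{sec:multi} and \ref{sec:conv} estimate and compare the multiperson games, and Section~\ref{sec:exist} proves existence and uniqueness. Section~\ref{sec:ex} contains the counterexamples.

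\section{Mathematical Formulation and Main Results}\label{sec:main}
\subsection{Notation}
Let $H$ and $U$ be real separable Hilbert spaces, and let $W$ be a real Brownian motion with augmented filtration $\mathbb F=\{\mathcal F_t\}$. Put $\CK_t:=L^2_{\mathcal F_t}(\Omega;H)$ and $\CU[t,T]:=L^2_{\mathbb F}(t,T;U)$. A partition $\Dl=\{0=t_0<\dots<t_N=T\}$ has mesh $\|\Dl\|$. A \emph{modulus} is a continuous nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$. An example is
\[
\ell_p(r):=\big(8+\log_2^+(1/r)\big)^{-p},\qquad p>0 .
\]
The letter $c$ denotes positive constants that do not depend on the partition.

\subsection{Mathematical Formulation}
The state equation is
\begin{equation}\label{see}
dX=[(A+A_1)X+(B_0+B_1)u]\,ds+[CX+Du]\,dW(s),\qquad X(t)=x\in\CK_t .
\end{equation}
Here $A$ generates a $C_0$-semigroup, and $A_1,B_1,C,D$ are bounded measurable functions of time whose values are bounded operators. The operator $B_0$ maps $U$ boundedly into the extrapolation space $H_{-1}$ and is \emph{admissible}:
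\[
u\mapsto\int_0^\cdot e^{(\cdot-r)A}B_0u(r)\,dr\quad\text{is bounded from }L^2(0,T;U)\text{ to }C([0,T];H);
\]
see \cite[Section 4.2]{TW09}. The case $B_0=0$ is that of \cite{Qian}. The usual contraction argument gives a unique mild solution, continuous in mean square, with
\begin{equation}\label{cX}
\sup_{t\le s\le T}\EE|X(s)|^2\le c_X\big(\|x\|^2+\|u\|^2\big).
\end{equation}
Our estimates depend on the dynamics only through $c_X$.

Given a mean flow $z\in C([0,T];H)$, the expected cost at time $t$ is
\begin{align*}
J(t,x;u)=\tfrac12\EE\Big\{&\int_t^T\big[\ip{QX,X}+\ip{Ru,u}+\ip{\bar Q(X-\bar Sz),X-\bar Sz}\big]ds\\
&+\ip{FX(T),X(T)}+\ip{\bar F(X(T)-\bar Gz(T)),X(T)-\bar Gz(T)}\Big\}.
\end{align*}
The weights $Q,R,\bar Q,\bar S$ are evaluated at $(s,t)$, and $F,\bar F,\bar G$ at $t$. They are self-adjoint and norm continuous, with $Q,\bar Q,F,\bar F\ge0$ and $R\ge\delta I$ for some $\delta>0$. Let $\kappa$ be the larger of the supremum norms of $\bar S$ and $\bar G$.

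\begin{ass}\label{ass:H}\leavevmode
\begin{itemize}
\item[\rm(H1)] All seven weights are nondecreasing in the initial time $t\le s$.
\item[\rm(H2)] $-\bar Q(t,t)\bar S(t,t)$ and $-\bar F(t)\bar G(t)$ are self-adjoint and nonnegative for all $t$.
\end{itemize}
\end{ass}
This is \cite[Assumption 2.1]{Qian} without its two kernel conditions. We do not need those conditions, and all our examples satisfy them.

Let $\omega$ be a modulus of continuity in $t$, uniform in $s$, for $Q+\bar Q$, $R$ and $F+\bar F$. Let $\bom\ge\omega$ be one for $\bar S$ and $\bar G$. Define
\[
\Di(h):=\sum_{l\ge0}\sqrt{\omega(2^{-l}h)},\quad \bDi(h):=\sum_{l\ge0}\sqrt{\bom(2^{-l}h)},\quad \Di_1(h):=\sum_{l\ge0}(l+1)\sqrt{\omega(2^{-l}h)} .
\]
\begin{ass}\label{ass:D}
{\rm(D1)} $\bDi(T)<\infty$. \qquad {\rm(D2)} $\Di_1(T)<\infty$.
\end{ass}
These are the two conditions in \eqref{dini}. For $\bom=\ell_q$ and $\omega=\ell_p$ they read $q>2$ and $p>4$. Each sum, if finite, tends to $0$ as $h\to0$.

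With boundary control a feedback operator need not be bounded. We therefore describe a strategy by the controls it generates.

\begin{definition}\label{def:eq}
A \emph{closed-loop strategy} is a family of affine maps $\bu_t:\CK_t\to\CU[t,T]$, $0\le t\le T$, such that $\|\bu_t(x)\|\le c(1+\|x\|)$ and
\[
\bu_t(x)=\bu_s(X(s))\quad\text{on }[s,T],\qquad t\le s,
\]
where $X$ is the state generated from $(t,x)$ by $\bu_t(x)$. Its \emph{regret} on $[t,\tau]$ is
\[
g(t,\tau,x):=\sup_u\big[J(t,x;\bu_t(x))-J(t,x;u^\tau)\big]\ge0,
\]
where $u^\tau$ equals $u$ on $[t,\tau)$ and follows $\bu_\tau$ afterwards. We call $\bu$ an \emph{equilibrium strategy against $z$} if, for every solution $X$ of \eqref{see}, with any initial pair $(t,x)$ and any control,
\begin{equation}\label{eq:def}
\sum_k g(t_k,t_{k+1},X(t_k))\to0
\end{equation}
as the mesh of the partition $\{t_k\}$ of $[t,T]$ tends to $0$. The pair $(\bu,z)$ is a \emph{mean-field equilibrium} from $z_0\in H$ if, in addition, $z$ is the mean of the state generated by the \emph{outcome} $\widehat u:=\bu_0(z_0)$.
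\end{definition}

\begin{rem}
Every bounded feedback $u=-\Theta X+\Phi$ defines a closed-loop strategy. Condition \eqref{eq:def} is the summed form of the usual requirement that a deviation of length $\e$ gain only $o(\e)$. The equilibrium of \cite{Qian} satisfies it. Indeed, a profitable deviation has norm at most $c(1+\|x\|)$, so the last estimate in the proof of \cite[Proposition 6.1]{Qian} gives $g(t,t+\e,x)\le o(\e)(1+\|x\|^2)$, uniformly in $t$. Conversely, for $\alpha$-H\"older weights with $\alpha>1/2$, our equilibrium has $g(t,t+\e,x)=o(\e)$ at every $(t,x)$; see \eqref{local}.
\end{rem}

In the \emph{multiperson game} on $\Dl$ against $z$, player $k$ chooses the control on $[t_k,t_{k+1})$ to minimize $J(t_k,\cdot\,;\cdot)$, anticipating the responses of the later players. Backward induction gives unique continuations $\bu^\Dl_t(x)$ for $t\in\Dl$. We call $u^\Dl:=\bu_0^\Dl(z_0)$ a \emph{consistent outcome} if the mean of its state is $z$. This is the game of \cite[Section 4]{Qian}.

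\subsection{Main Results}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:H} and \ref{ass:D} hold. There is $c_0>0$, depending only on $c_X$, $\delta$, $\omega$, the norms of the individual weights and an upper bound for $T$, with the following property. If
\begin{equation}\label{small}
(\kappa+\sqrt\kappa)\,\bDi(T)\le c_0,
\end{equation}
then there is exactly one mean-field equilibrium from each $z_0$. Each multiperson game has exactly one consistent outcome, and $\|u^\Dl-\widehat u\|\le c\,\CE(\|\Dl\|)|z_0|$, where
\[
\CE(h):=\bDi(h)+\sum_{l\ge0}\sqrt{\bom(2^{-l}T)}\,\min\{1,(l+1)\Di(h)\}\to0\quad\text{as }h\to0 .
\]
If $\bom(r)=O(r^\alpha)$, then $\CE(h)=O(h^{\alpha/2})$.
\end{theorem}

Condition \eqref{small} holds if $T$ is small, and for any $T$ if $\kappa$ is small. These are the two regimes in which \cite{Qian} verifies its Riccati bound for time-inconsistent weights.

The remaining results concern the \emph{transport system}
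\begin{equation}\label{transport}
\partial_sX_1+\partial_\sigma X_1=0\quad(0<\sigma<T),\qquad X_1(s,0)=u(s),\qquad \dot X_2=0,
\end{equation}
with $H=L^2(0,T)\times\rr$, $U=\rr$, $z_0=(0,1)$ and $Q=\bar Q=\bar S=0$. It has the form \eqref{see}, with $c_X=1$.

\begin{theorem}\label{thm:nonex}
Let $T,\e>0$. Let $\varpi$ be a modulus such that $\varpi(r)/\sqrt r$ is nonincreasing and $\int_0^1\sqrt{\varpi(r)}\,dr/r=\infty$, for example $\varpi=\ell_2$. Take $R=1$, $F=0$ and $\bar F=I$ for the system \eqref{transport}. There is $\bar G$, with modulus $\e\varpi$ and $\kappa\le\e$, such that Assumption~\ref{ass:H} holds and no mean-field equilibrium from $z_0$ exists. Along a sequence of partitions with mesh tending to $0$, the consistent outcomes exist and satisfy $\|u^\Dl\|\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:nonuniq}
Let $T>0$. Take $R=1/2$ and $\bar F=\bar G=0$ for the system \eqref{transport}. There is a nondecreasing $F\ge0$, with modulus $c\,\ell_4$, for which there is a continuum of mean-field equilibria with distinct outcomes. Each of them is a limit of multiperson games with mesh tending to $0$. Each also satisfies $g(t,t+\e,x)=0$ for every $t<T$, every $x$ and all sufficiently small $\e$.
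\end{theorem}

\begin{theorem}\label{thm:rate}
Let $0<\alpha\le1$ and $T=1$. For every $N$ there is a game for \eqref{transport} that satisfies the hypotheses of Theorem~\ref{thm:main}, with $\omega=\bom=r^\alpha$ and bounds independent of $N$, such that the uniform partition into $N$ intervals gives $\|u^\Dl-\widehat u\|\ge c^{-1}N^{-\alpha/2}$.
\end{theorem}

\section{MFG in the Space of Trajectories}\label{sec:traj}
We assume (H1) throughout Sections~\ref{sec:traj}--\ref{sec:exist}. Let $\CY:=L^2_{\mathbb F}(0,T;H\times U)\times\CK_T$. A solution of \eqref{see} is identified with the \emph{trajectory} $y=(X,u,X(T))\in\CY$, extended by zero before its initial time. Let $\CN_t$ be the set of trajectories with initial pair $(t,0)$, and put $\CN:=\CN_0$. These are closed subspaces that decrease to $\CN_T=\{0\}$. Changing the control of $y$ after time $t$ means moving within $y+\CN_t$.

Define multiplication operators on $\CY$, with $s$ the running time, by
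\begin{gather*}
\sA(t):=\diag\big((Q+\bar Q)(s,s\wedge t),\,R(s,s\wedge t),\,(F+\bar F)(t)\big),\\
\sQ(t):=\diag\big(\bar Q(s,s\wedge t),0,\bar F(t)\big),\qquad \sS(t):=\diag\big(\bar S(s,s\wedge t),0,\bar G(t)\big),
\end{gather*}
and $\sM(t):=-\sQ(t)\sS(t)$. Given $z$, put $\zeta:=(z,0,z(T))$. Up to terms that the control after $t$ does not affect, the cost at time $t$ is
\begin{equation}\label{cost}
\tfrac12\ip{\sA(t)y,y}+\ip{\sM(t)\zeta,y}.
\end{equation}
By (H1), the functions $\sQ$, $\sA-\sQ$ and $\sS$ are nondecreasing. Under (H2), $\sM(T)\ge0$. Set $m_0:=\delta/(1+(T+1)c_X)$ and $m_1:=\|\sA(T)\|$. Then \eqref{cX} gives
\[
m_0\|v\|^2\le\ip{\sA(t)v,v}\le m_1\|v\|^2,\qquad v\in\CN .
\]

For a path $a:[s,t]\to\CY$ and a modulus $\varpi$, set
\[
[a]^2_{\varpi,[s,t]}:=\sup\sum_i\frac{\|a(r_{i+1})-a(r_i)\|^2}{\varpi(r_{i+1}-r_i)},
\]
where the supremum is over partitions of $[s,t]$. This quantity is superadditive in the interval. We omit the interval when it is $[0,T]$. For a finite sequence $y=(y_k)$ in $\CY$, set
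\[
\eta_l(y)^2:=\max_{k_0\le\dots\le k_{2^l}}\sum_i\|y_{k_{i+1}}-y_{k_i}\|^2,\qquad \eta(y):=\sup_l\eta_l(y).
\]

\begin{lem}\label{lem:chain}
Let $s=r_0<\dots<r_n=t$, $h=t-s$, $y=(y_0,\dots,y_n)$ and $[a]:=[a]_{\varpi,[s,t]}<\infty$. Then
\begin{align}
\Big|\sum_{k<n}\ip{a(r_k)-a(s),y_{k+1}-y_k}\Big|&\le[a]\sum_{l\ge1}\sqrt{\varpi(2^{-l}h)}\,\eta_l(y),\label{ch1}\\
\Big|\sum_{k<n}\ip{a(r_{k+1})-a(r_k),y_{k+1}}\Big|&\le[a]\Big(\sqrt{\varpi(h)}\,\|y_n\|+\sum_{l\ge1}\sqrt{\varpi(2^{-l}h)}\,\eta_l(y)\Big),\label{ch2}\\
\sum_{k<n}\ip{(\sA(r_{k+1})-\sA(r_k))y_{k+1},y_{k+1}}&\le\Di(h)^2\max\{\|y_n\|,\eta(y)\}^2.\label{ch3}
\end{align}
\end{lem}
\begin{proof}
Let $\pi_l(r)$ be the left endpoint of the half-open dyadic subinterval of $[s,t)$ of length $2^{-l}h$ that contains $r$. Since $a$ is continuous,
\[
a(r_k)-a(s)=\sum_{l\ge1}\big[a(\pi_l(r_k))-a(\pi_{l-1}(r_k))\big].
\]
Split each dyadic interval of generation $l-1$ into halves $G^-$ and $G^+$. The $l$-th term vanishes if $r_k\in G^-$, and equals the increment of $a$ over $G^-$ if $r_k\in G^+$. The sum of $y_{k+1}-y_k$ over $r_k\in G^+$ is a single increment of $y$. These $2^{l-1}$ increments do not overlap. The Cauchy--Schwarz inequality gives \eqref{ch1}, and summation by parts gives \eqref{ch2}.

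Let $\mu$ be the left side of \eqref{ch3}, and take $a(r):=\sum_k[\sA(r\wedge r_{k+1})-\sA(r\wedge r_k)]y_{k+1}$. For $r<r'$, let $P_k\ge0$ be the increment of $\sA$ over $[r,r']\cap[r_k,r_{k+1}]$. For a unit vector $f$,
\[
\ip{a(r')-a(r),f}^2\le\sum_k\ip{P_kf,f}\sum_k\ip{P_ky_{k+1},y_{k+1}}\le\omega(r'-r)\sum_k\ip{P_ky_{k+1},y_{k+1}}.
\]
Hence $[a]^2_{\omega,[s,t]}\le\mu$. Now \eqref{ch2} gives $\mu\le\sqrt\mu\,\Di(h)\max\{\|y_n\|,\eta(y)\}$.
\end{proof}

We write $\sA f$ and $\sM\zeta$ for the paths $\sA(\cdot)f$ and $\sM(\cdot)\zeta$.

\begin{lem}\label{lem:paths}
For $f,\zeta\in\CY$ and $h=t-s$,
\[
[\sA f]^2_{\omega,[s,t]}\le\ip{(\sA(t)-\sA(s))f,f},\qquad
[\sM\zeta]_{\bom,[s,t]}\le\Big(2\kappa\Di(h)+m_1\sqrt{\min\{2\kappa,\bom(h)\}}\Big)\|\zeta\|.
\]
\end{lem}
\begin{proof}
If $P\ge0$, then $\|Pf\|^2\le\|P\|\ip{Pf,f}$. Applied to the increments of $\sA$, this gives the first claim. Applied to those of $\sS$, it gives $[\sS\zeta]^2_{\bom,[s,t]}\le\min\{2\kappa,\bom(h)\}\|\zeta\|^2$, and $\eta(y)\le2\kappa\|\zeta\|$ for $y_k:=\sS(r_k)\zeta$. The $k$-th increment of $\sQ\sS\zeta$ is
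\[
(\sQ(r_{k+1})-\sQ(r_k))y_{k+1}+\sQ(r_k)(y_{k+1}-y_k).
\]
The increments of $\sQ$ lie between $0$ and those of $\sA$. By \eqref{ch3}, the first terms therefore contribute at most $2\kappa\Di(h)\|\zeta\|$. The second terms contribute at most $m_1[\sS\zeta]_{\bom,[s,t]}$.
\end{proof}

\section{Multi-Person Differential Games}\label{sec:multi}
Fix $\Dl$ and $z$, and write $\sA_k:=\sA(t_k)$. Let $\sK_ky$ be the element of $y+\CN_{t_k}$ produced by the players $k,\dots,N-1$. With the costs \eqref{cost}, this makes sense for every $y\in\CY$. When the partition must be shown, we write $\sK^\Dl_{t_k}$, and likewise for the operators $\Pi_k$ below.

\subsection{Backward Induction}
\begin{prop}\label{prop:game}
Each $\sK_k$ is well defined and affine. Its linear part $\Pi_k$ corresponds to $\zeta=0$ and is a bounded projection with kernel $\CN_{t_k}$. We have $\Pi_j\Pi_k=\Pi_k\Pi_j=\Pi_k$ for $k\le j$. For $v\in\CN$ and a path $a$, set
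\[
v_k:=(\Pi_{k+1}-\Pi_k)v,\qquad \CI^\Dl(a,v):=\sum_k\ip{a(t_k),v_k}.
\]
Then $\sK_ky$ is the unique $\widehat y\in y+\CN_{t_k}$ such that
\begin{equation}\label{foc}
\CI^\Dl(\sA\widehat y+\sM\zeta,v)=0\quad\text{for all }v\in\CN_{t_k}.
\end{equation}
\end{prop}
\begin{proof}
Let $\sK_N$ be the identity and put $E_j:=\Pi_{j+1}\CN_{t_j}$. We show by backward induction that $\sK_ky$ is the unique $\widehat y\in y+\CN_{t_k}$ with
\begin{equation}\label{orth}
\sA_j\widehat y+\sM(t_j)\zeta\perp E_j\quad\text{for all }j\ge k.
\end{equation}
Suppose this holds for $k+1$, with $\Pi_{k+1}$ bounded. By uniqueness, $\Pi_{k+1}$ is a projection with kernel $\CN_{t_{k+1}}$. So $E_k$ is closed and $\CN_{t_k}=E_k\oplus\CN_{t_{k+1}}$. Player $k$ chooses from
\[
\sK_{k+1}(y+\CN_{t_k})=\sK_{k+1}y+E_k,
\]
which is the set of points of $y+\CN_{t_k}$ satisfying \eqref{orth} for $j>k$. Her cost is coercive on this set. Its unique minimizer is characterized by \eqref{orth} for $j=k$, and is a bounded linear function of $(y,\zeta)$. This completes the induction.

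By \eqref{orth}, the ranges of the $\Pi_k$ increase, while their kernels decrease. This gives the product rule. It follows that the $v_j$ are the components of $v$ in $\CN=E_0\oplus\dots\oplus E_{N-1}$. Thus \eqref{orth} is equivalent to \eqref{foc}.
\end{proof}
The proof uses only nested closed subspaces and coercive quadratic costs. It therefore also applies to the finite-dimensional game in Section~\ref{sec:nonuniq}.

\subsection{Uniform Estimates}
\begin{prop}\label{prop:bounds}
Let $\Di(T)<\infty$. There is $V\ge1$, depending only on $m_0,m_1,\omega$ and an upper bound for $T$, such that for all $\Dl$ and $v\in\CN$,
\begin{equation}\label{coer}
\CI^\Dl(\sA v,v)\ge\tfrac12m_0\|v\|^2,\qquad \eta\big((\Pi_kv)_k\big)\le V\|v\|.
\end{equation}
Under {\rm(D1)} we also have, for $r\in[0,T]$,
\begin{equation}\label{bdd}
|\CI^\Dl(a,v)-\ip{a(r),v}|\le2V\bDi(T)[a]_{\bom}\|v\|,\qquad \|\sK_ky\|\le c(\|y\|+\|\zeta\|).
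\end{equation}
\end{prop}
\begin{proof}
\textbf{Step 1.} By \eqref{orth}, $\ip{\sA_kf,v_k}=0$ for every $f$ in the range of $\Pi_k$. Put $w_k:=v-\Pi_kv$, so that $v_k=w_k-w_{k+1}$. Since $0\le\sA_k\le\sA_{k+1}$,
\[
\ip{\sA_kv,v_k}=\ip{\sA_kw_k,w_k-w_{k+1}}\ge\tfrac12\ip{\sA_kw_k,w_k}-\tfrac12\ip{\sA_{k+1}w_{k+1},w_{k+1}}.
\]
Summing, with $w_0=v$ and $w_N=0$, gives the first inequality.

\textbf{Step 2.} Fix $i<j$ and put $S_k:=v_i+\dots+v_{k-1}$ for $i\le k\le j$. Since $S_k$ lies in the range of $\Pi_k$, the same orthogonality gives
\begin{equation}\label{energy}
\ip{\sA_jS_j,S_j}=\sum_{i\le k<j}\ip{\sA_kv_k,v_k}+\sum_{i\le k<j}\ip{(\sA_{k+1}-\sA_k)S_{k+1},S_{k+1}}.
\end{equation}
For $(i,j)=(0,N)$ this yields $m_0\sum_k\|v_k\|^2\le m_1\|v\|^2$.

Choose $h>0$ with $\Di(h)^2\le m_0/2$. Let $K\le N$ be the least nonnegative number such that
\begin{equation}\label{block}
\|v_i+\dots+v_{j-1}\|^2\le K\sum_{i\le k<j}\|v_k\|^2
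\end{equation}
whenever $t_j-t_i\le h$. For such $i$ and $j$, both $\|S_j\|^2$ and $\eta(S)^2$ are bounded by the right side of \eqref{block}. Hence \eqref{energy} and \eqref{ch3} give $m_0K\le m_1+\Di(h)^2K$, so $K\le2m_1/m_0$.

For arbitrary $i<j$, group the indices $k$ according to the interval $[mh,(m+1)h)$ that contains $t_k$, and detach the last index of each group. This leaves at most $2(T/h+1)$ groups, each a singleton or of time span at most $h$. So \eqref{block} holds for all $i<j$ with the constant $4(T/h+1)m_1/m_0$. The second inequality in \eqref{coer} follows, with $V^2=4(T/h+1)m_1^2/m_0^2$.

\textbf{Step 3.} The first bound in \eqref{bdd} follows from \eqref{ch1} and $\|a(r)-a(0)\|\le\bDi(T)[a]_{\bom}$. For $v:=\sK_ky-y$, \eqref{foc} and Lemma~\ref{lem:paths} then give
\[
\tfrac12m_0\|v\|^2\le-\CI^\Dl(\sA y+\sM\zeta,v)\le c(\|y\|+\|\zeta\|)\|v\|.\qedhere
\]
\end{proof}

\section{Convergence Results}\label{sec:conv}
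We shall compare a multiperson game both with finer games and with an arbitrary equilibrium. The following notion covers the two cases.

Let $\TT$ be a partition or the interval $[0,T]$. A \emph{resolution} on $\TT$ is a family of projections $\Pi_t$ of $\CN$, with kernels $\CN_t$ and increasing ranges, such that
\[
\sum_i\|(\Pi_{r_{i+1}}-\Pi_{r_i})v\|^2\le V(\Pi)^2\|v\|^2
\]
for a constant $V(\Pi)$ and all increasing sequences $(r_i)$ in $\TT$. If $\TT=\{r_i\}$ is a partition, put $\CI(a,v):=\sum_i\ip{a(r_i),(\Pi_{r_{i+1}}-\Pi_{r_i})v}$.

For $\Dl\subset\TT$, apply \eqref{ch1} on each interval of $\Dl$ and use superadditivity. This gives
\begin{equation}\label{riem}
\Big|\CI(a,v)-\sum_k\ip{a(t_k),(\Pi_{t_{k+1}}-\Pi_{t_k})v}\Big|\le V(\Pi)\,\Di(\|\Dl\|)\,[a]_\omega\|v\|,
\end{equation}
and the same bound with $\bDi$ and $\bom$. If $\TT=[0,T]$ and the right side of either bound is finite, it follows that the Riemann sums converge as the mesh tends to $0$. We then define $\CI(a,v)$ as their limit, and \eqref{riem} remains true.

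A resolution is \emph{exact} if
\[
\CI(\sA\Pi_tf,v)=0\qquad\text{for all } t\in\TT,\ f\in\CN,\ v\in\CN_t.
\]
By Section~\ref{sec:multi}, every multiperson game gives an exact resolution with $V(\Pi)\le V$.

In this section we assume (D2). We fix an exact resolution $\Pi$ on $\TT\supset\Dl$, and constants may depend on $V(\Pi)$. As operators on $\CN$, put
\[
Z_k:=\Pi_{t_k}-\Pi^\Dl_{t_k},\qquad d(t):=\max_{t_k\ge t}\|Z_k\|,
\]
with $d(t):=0$ for $t\ge T$. The next lemma is the source of the extra logarithm in (D2).

\begin{lem}\label{lem:log}
For $v\in\CN$, we have $\eta_l\big((Z_kv)_{k\ge i}\big)\le c\min\{1,(l+1)d(t_i)\}\|v\|$.
\end{lem}
\begin{proof}
The bound $c\|v\|$ holds because $\Pi$ and $\Pi^\Dl$ are resolutions. For the other bound, take a nondecreasing sequence of $2^l+1$ nodes in $[t_i,T]$ and label them $0,\dots,2^l$. Write $d:=d(t_i)$, $P_j:=\Pi_{j+1}-\Pi_j$ and $P_j^\Dl:=\Pi^\Dl_{j+1}-\Pi_j^\Dl$. The projections $\Pi_j$ and $\Pi_j^\Dl$ have the same kernel, so $Z_j=(I-\Pi_j^\Dl)\Pi_j$. Therefore
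\[
(Z_{j+1}-Z_j)v=Z_{j+1}P_jv-P_j^\Dl\Pi_jv .
\]
The first terms have $\ell^2$-norm at most $cd\|v\|$.

If $f$ lies in the range of $\Pi_m$ and $j\ge m$, then $P_j^\Dl f=P_j^\Dl Z_mf$. Hence
\begin{equation}\label{corner}
\sum_{j\ge m}\|P_j^\Dl f\|^2\le V^2d^2\|f\|^2 .
\end{equation}
Let $G$ run over the dyadic blocks of $\{0,\dots,2^l-1\}$ with at least two elements. Denote their halves by $G^-$ and $G^+$, and put $f_G:=\sum_{m\in G^-}P_mv$. Then
\[
\Pi_jv=\Pi_0v+\sum_{G:\,j\in G^+}f_G .
\]
The blocks of one size satisfy $\sum_G\|f_G\|^2\le c\|v\|^2$. By \eqref{corner}, the term $\Pi_0v$ and each of the $l$ sizes contribute at most $cd\|v\|$ to the $\ell^2$-norm of $(P_j^\Dl\Pi_jv)_j$.
\end{proof}

\begin{prop}\label{prop:compare}
We have $d(0)\le c\,\Di(\|\Dl\|)$. If {\rm(D1)} also holds, then
\begin{equation}\label{compare}
|\CI(a,v)-\CI^\Dl(a,v)|\le c\,\CE(\|\Dl\|)\,[a]_{\bom}\|v\|.
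\end{equation}
\end{prop}
\begin{proof}
Since $Z_0=Z_N=0$, summation by parts in \eqref{riem} gives
\begin{equation}\label{parts}
|\CI(a,v)-\CI^\Dl(a,v)|\le c\,\Di(\|\Dl\|)[a]_\omega\|v\|+\Big|\sum_k\ip{a(t_{k+1})-a(t_k),Z_{k+1}v}\Big|,
\end{equation}
and likewise with $\bDi$ and $\bom$.

Let $f\in\CN$ be a unit vector, $v:=Z_if\in\CN_{t_i}$ and $a:=\sA\Pi_{t_i}f$. By \eqref{coer} and the exactness of both resolutions,
\[
\tfrac12m_0\|v\|^2\le\CI^\Dl(\sA v,v)=\CI^\Dl(a,v)-\CI(a,v).
\]
For this $v$, the terms with $k<i$ in \eqref{parts} vanish. Suppose $\|\Dl\|\le h/2$. Split the remaining sum at the last node $t_j\le t_i+h$; then $t_j=T$ or $t_j\ge t_i+h/2$. Applying \eqref{ch2} and Lemma~\ref{lem:log} to the two parts, we obtain
\[
\|Z_i\|\le c\,\Di(\|\Dl\|)+c\,\Di_1(h)\,d(t_i)+c\,\Di_1(T)\,d(t_i+h/2),
\]
with $c$ independent of $h$. Fix $h$ with $c\,\Di_1(h)\le1/2$. Taking the maximum over $t_i\ge t$ gives
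\[
d(t)\le c\,\Di(\|\Dl\|)+c\,d(t+h/2).
\]
At most $2T/h+1$ iterations prove the first claim. For $\|\Dl\|>h/2$ that claim is trivial, because $d$ is bounded. Finally, \eqref{compare} follows from the $\bom$ version of \eqref{parts}, together with \eqref{ch2} and Lemma~\ref{lem:log}.
\end{proof}

\section{Existence and Uniqueness of the Closed-loop Equilibrium}\label{sec:exist}
Let $\bu$ be a closed-loop strategy. For a trajectory $y$ starting no later than $t$, let $\sK_ty$ be the trajectory that agrees with $y$ up to $t$ and then follows $\bu_t$. Let $\Pi_t$ be the linear part of $\sK_t$ on $\CN$. By Definition~\ref{def:eq}, the $\Pi_t$ are uniformly bounded projections with kernels $\CN_t$ and increasing ranges.

The deviations on $[t,\tau]$ produce exactly the set $\sK_ty+\Pi_\tau\CN_t$. Hence
\begin{equation}\label{regret}
g(t,\tau,X(t))=\sup_{e\in\Pi_\tau\CN_t}\Big\{-\ip{\sA(t)\sK_ty+\sM(t)\zeta,e}-\tfrac12\ip{\sA(t)e,e}\Big\}.
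\end{equation}
This lies between $\varrho^2/(2m_1)$ and $\varrho^2/(2m_0)$, where $\varrho$ is the norm of the linear term as a functional on $\Pi_\tau\CN_t$.

\begin{prop}\label{prop:nec}
Let $\Di(T)<\infty$, and let $\bu$ be an equilibrium strategy against $z$. Then $\Pi$ is an exact resolution on $[0,T]$. Under {\rm(D1)}, we also have $\CI(\sA\sK_ty+\sM\zeta,v)=0$ for every trajectory $y$ starting at $t$ and every $v\in\CN_t$.
\end{prop}
\begin{proof}
Fix $v\in\CN$ and a partition. Put $v_k:=(\Pi_{t_{k+1}}-\Pi_{t_k})v\in\Pi_{t_{k+1}}\CN_{t_k}$. Let $\e_k(v)$ be the norm of $\ip{\sA(t_k)\Pi_{t_k}v,\cdot}$ on that subspace. Apply \eqref{eq:def} to the trajectories $v$ and $0$, and subtract the two functionals. This shows that $\sum_k\e_k(v)^2\to0$ as the mesh tends to $0$.

Let $n_k:=\ip{\sA(t_k)\Pi_{t_k}v,\Pi_{t_k}v}$. By monotonicity,
\[
n_{k+1}\ge n_k+m_0\|v_k\|^2-2\e_k(v)\|v_k\|\ge n_k+\tfrac12m_0\|v_k\|^2-2\e_k(v)^2/m_0 .
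\]
So $\sum_k\|v_k\|^2$ is bounded over all partitions with mesh at most some $h(v)>0$. An arbitrary partition has at most $T/h(v)$ longer intervals, and its other intervals belong to a partition of mesh at most $h(v)$. Thus the sum is bounded over all partitions. The uniform boundedness principle gives $V(\Pi)<\infty$.

Now let $v\in\CN_t$, and consider partitions containing $t$. For $f$ in the range of $\Pi_t$,
\[
\Big|\sum_k\ip{\sA(t_k)f,v_k}\Big|\le\Big(\sum_k\e_k(f)^2\Big)^{1/2}V(\Pi)\|v\|\to0 .
\]
This proves exactness. The last claim follows in the same way from \eqref{eq:def} along the trajectory $\sK_ty$, which is fixed by $\sK_{t_k}$ for $t_k\ge t$.
\end{proof}

The converse does not need (D2). This will matter in Section~\ref{sec:nonuniq}.

\begin{prop}\label{prop:ver}
Let {\rm(D1)} hold, fix $z$, and let $\bu_t:\CK_t\to\CU[t,T]$ be given maps. Suppose that every finite set $\Sigma\subset[0,T]$ is contained in partitions $\Dl_n$ such that $\bu_t^{\Dl_n}(x)\to\bu_t(x)$ for all $t\in\Sigma$ and $x\in\CK_t$. Then $\bu$ is an equilibrium strategy against $z$, and
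\begin{equation}\label{local}
g(t,t+\e,x)\le c\,\bDi(\e)^4(\|x\|+\|\zeta\|)^2 .
\end{equation}
\end{prop}
\begin{proof}
By \eqref{bdd}, the affine maps $\bu_t^{\Dl_n}$ are uniformly Lipschitz and uniformly bounded at $0$. So the properties of a closed-loop strategy pass to the limit.

Fix a trajectory $y$ starting at $t$ and a partition $\Sigma=\{t_k\}$ of $[t,T]$ with mesh $h$. Consider first the multiperson game on a partition $\Dl'\supset\Sigma$, and mark its operators by a prime. Put $y_k:=\sK'_{t_k}y$ and $a_k:=\sA y_k+\sM\zeta$. Let $e\in\Pi'_{t_{k+1}}\CN_{t_k}$. Then $\Pi'_re=0$ for $r\le t_k$, and $\Pi_r'e=e$ for $r\ge t_{k+1}$. Since $\CI^{\Dl'}(a_k,e)=0$, \eqref{ch1} gives
\[
|\ip{a_k(t_k),e}|\le V\bDi(t_{k+1}-t_k)\,[a_k]_{\bom,[t_k,t_{k+1}]}\|e\|.
\]
So the gain in \eqref{regret} is at most $c\,\bDi(t_{k+1}-t_k)^2[a_k]^2_{\bom,[t_k,t_{k+1}]}$.

We have $y_k=y_0+\Pi'_{t_k}(y-y_0)$, so $\eta((y_k)_k)\le c(\|y\|+\|\zeta\|)$. Lemma~\ref{lem:paths} and \eqref{ch3}, applied to the sequence $(y_0,y_0,y_1,\dots)$, yield
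\[
\sum_k[a_k]^2_{\bom,[t_k,t_{k+1}]}\le2\sum_k\ip{(\sA(t_{k+1})-\sA(t_k))y_k,y_k}+2[\sM\zeta]^2_{\bom}\le c(\|y\|+\|\zeta\|)^2 .
\]
Now take $\Dl'=\Dl_n$. The gain of each fixed deviation converges as $n\to\infty$. The sum in \eqref{eq:def} is therefore at most $c\,\bDi(h)^2(\|y\|+\|\zeta\|)^2$, which tends to $0$ with $h$.

For \eqref{local}, let $y$ be the uncontrolled trajectory from $(t,x)$ and take $t_1=t+\e$. Lemma~\ref{lem:paths} gives $[a_0]_{\bom,[t,t+\e]}\le c\,\bDi(\e)(\|x\|+\|\zeta\|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (Fixed mean flow).} Fix $z$, a trajectory $y$ starting at $t$, and $\Dl\ni t$. Let $\sK_t$ and $\CI$ belong either to a refinement of $\Dl$ or to an equilibrium strategy against $z$. Put $v:=\sK_ty-\sK_t^\Dl y\in\CN_t$ and $a:=\sA\sK_ty+\sM\zeta$. By \eqref{foc}, \eqref{coer} and Propositions~\ref{prop:compare} and \ref{prop:nec},
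\begin{equation}\label{cea}
\tfrac12m_0\|v\|^2\le\CI^\Dl(\sA v,v)=\CI^\Dl(a,v)-\CI(a,v)\le c\,\CE(\|\Dl\|)[a]_{\bom}\|v\| .
\end{equation}
For refinements, $c$ and $[a]_{\bom}$ are bounded uniformly. Comparing two partitions through their common refinement, we see that $\bu_t^\Dl(x)$ converges as $\|\Dl\|\to0$ with $t\in\Dl$. By Proposition~\ref{prop:ver}, the limit is an equilibrium strategy against $z$. By \eqref{cea}, it is the only one.

\textbf{Step 2 (Consistency).} Let $y^0$ be the uncontrolled trajectory from $(0,z_0)$. If $z$ is the mean of the state in $y$, then $\sM\zeta=\sM\EE y$. So $y\in y^0+\CN$ is the trajectory of a consistent outcome if and only if
\begin{equation}\label{mf}
\CI^\Dl(\sA y+\sM\EE y,v)=0\quad\text{for all }v\in\CN .
\end{equation}
By (H2), $\ip{\sM(T)\EE v,v}=\ip{\sM(T)\EE v,\EE v}\ge0$. Hence \eqref{coer}, \eqref{bdd} and Lemma~\ref{lem:paths} give
\[
\CI^\Dl(\sA v+\sM\EE v,v)\ge\Big[\tfrac12m_0-2V\bDi(T)\big(2\kappa\Di(T)+m_1\sqrt{2\kappa}\big)\Big]\|v\|^2\ge\tfrac14m_0\|v\|^2,
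\]
provided \eqref{small} holds with $c_0\le m_0/[16V(\Di(T)+m_1)]$. By the Lax--Milgram theorem, \eqref{mf} has a unique solution $y^\Dl$, and $\|y^\Dl\|\le c|z_0|$. Repeating \eqref{cea} with this coercive form shows that $y^\Dl$ converges to some $\widehat y$, with error at most $c\,\CE(\|\Dl\|)|z_0|$.

Let $z$ be the mean of the state in $\widehat y$. By \eqref{bdd}, the trajectory of the game on $\Dl$ against $z$ is within $c\|y^\Dl-\widehat y\|$ of $y^\Dl$. The equilibrium strategy against $z$ therefore generates $\widehat y$, and we have a mean-field equilibrium.

Conversely, by Proposition~\ref{prop:nec}, the trajectory of any mean-field equilibrium satisfies \eqref{mf} with its own $\CI$ in place of $\CI^\Dl$. The same comparison shows that it equals $\lim y^\Dl$. This determines $z$, and Step 1 then determines the strategy.
\end{proof}

\section{Sharpness of the Results}\label{sec:ex}
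In \eqref{transport} we have $X_1(T,\sigma)=u(T-\sigma)$. After a reflection we may write
\[
X(T)=(u,\xi)\in L^2(0,T)\times\rr,
\]
where $\xi=X_2$. If the system starts at $t>0$, the initial profile plays the role of a prescribed control on $[0,t)$. There is no noise, so the multiperson games are solved path by path.

\subsection{Building Blocks}
We use the intervals $\CJ_n:=[T-T/n,\,T-T/(n+1)]$. A \emph{block of size $M$} on such an interval $\CJ$ is the following subdivision. The first two quarters of $\CJ$ are \emph{preliminary} pieces. The second half is cut into $2M$ pieces of length $\tau:=|\CJ|/(4M)$, alternately \emph{active} and \emph{idle}. The active pieces are $\CJ^0,\dots,\CJ^{M-1}$.

Let $\lambda_k(t)$ rise linearly from $0$ to $1$ on the idle piece that follows $\CJ^k$, and be constant before and after it. Define $\lambda'$ and $\lambda''$ in the same way on the first and second preliminary piece. Thus $\lambda_k=\mathbf 1_{\{k<j\}}$ on $\CJ^j$. Let $\varphi:=M^{-1/2}(1,\dots,1)\in\rr^M$.

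\begin{lem}\label{lem:kernel}
Let $0<s(1)\le\dots\le s(M)$, with $s(d)^2/\sqrt d$ nonincreasing. Define
\[
\sW_{kj}:=\frac{s(|j-k|)}{j-k}\quad(j\ne k),\qquad \sW_{kk}:=0,\qquad 0\le j,k<M .
\]
Then any $m$ consecutive rows of $\sW$ form a matrix of norm at most $10s(m)$. Suppose also that $s(d)^2\le\varpi(d\tau)$, where $\varpi$ is a modulus with $\varpi(r)/r$ nonincreasing. Then, for $p\in\rr^M$, $\beta,\xi\in\rr$ and $r=t'-t>0$,
\begin{equation}\label{incr}
\sum_k(\lambda_k(t')-\lambda_k(t))\,|(\sW p)_k+\beta\varphi_k\xi|^2\le\varpi(r)\Big(600|p|^2+\frac{8\beta^2}{\varpi(|\CJ|)}|\xi|^2\Big).
\end{equation}
\end{lem}
\begin{proof}
The entries with $|j-k|\le m$ come from a convolution with symbol $2i\sum_{d\le m}s(d)\sin(dx)/d$. The partial sums of $\sum\sin(dx)/d$ are bounded by $2$, so Abel summation bounds this symbol by $8s(m)$. The sum of the squares of the other entries in the $m$ rows is at most
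\[
2m\sum_{m<d<M}\frac{s(d)^2}{d^2}\le2\sqrt m\,s(m)^2\sum_{d>m}d^{-3/2}\le4s(m)^2 .
\]
This proves the first claim.

The increments of the $\lambda_k$ are at most $\min\{1,r/\tau\}$, and they vanish outside $m\le3\max\{1,r/\tau\}$ consecutive indices. Moreover,
\[
\min\{1,r/\tau\}\,s(m)^2\le3\min\{1,r/\tau\}\,\varpi(\max\{\tau,r\})\le3\varpi(r).
\]
The sum of the increments, divided by $M$, is at most $4\min\{1,r/|\CJ|\}\le4\varpi(r)/\varpi(|\CJ|)$. Now use $|a+b|^2\le2|a|^2+2|b|^2$.
\end{proof}

\subsection{Nonexistence}
In this example the agent's own preferences are time consistent. Each self reacts only to the part of the interaction that has not yet been switched off. This produces a triangular truncation of $\sW$, which can be much larger than $\sW$.

\begin{proof}[Proof of Theorem~\ref{thm:nonex}]
\textbf{Step 1 (Construction).} Choose $\e'>0$ with $600\e'\max\{1,\varpi(T)\}\le\e$. Put $\beta_n:=(2^{-n}\varpi(|\CJ_n|))^{1/2}$ and $K_n:=1+3/(\e'\beta_n)$. On $\CJ_n$ take a block of size $M_n$, and let $\sW_n$ be the matrix given by $s_n(d):=\sigma_n\sqrt{\varpi(d\tau_n)}$. We choose $\sigma_n\in(0,1]$ and $M_n$ so that
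\begin{equation}\label{choice}
s_n(M_n)\le\min\Big\{1,\frac1{10\e'K_n}\Big\},\qquad \sum_{d<M_n}\frac{s_n(d)}d=K_n .
\end{equation}
This is possible for the following reason. Since $M_n\tau_n=|\CJ_n|/4$, the first condition holds for small $\sigma_n$, whatever $M_n$ is. The sum is at least $\sigma_n\int_{\tau_n}^{|\CJ_n|/4}\sqrt{\varpi(r)}\,dr/r$, so it exceeds $K_n$ for large $M_n$. We then decrease $\sigma_n$ to obtain equality.

Put $p_{n,k}:=\tau_n^{-1/2}\int_{\CJ_n^k}u$, and define $\bar G:=-\sG$ by
\[
\ip{\sG(t)(u,\xi),(u,\xi)}:=\e'\sum_{n\ge1}\sum_{k<M_n}(1-\lambda_{n,k}(t))\,|(\sW_np_n)_k+\beta_n\varphi_{n,k}\xi|^2 .
\]
The function $\sG$ is nonnegative and nonincreasing, so Assumption~\ref{ass:H} holds. By \eqref{incr} it has modulus $600\e'\varpi\le\e\varpi$. Since $\sG(T)=0$, we also have $\kappa\le\e$.

\textbf{Step 2 (Multiperson games).} Up to a constant, the cost at time $t$ is the expectation of
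\[
\int_t^Tu^2\,ds+\ip{\sG(t)z(T),(u,\xi)} .
\]
So the player who starts at $t$ uses $u=-\frac12[\sG(t)z(T)]_1$ on her interval, whatever the history. Here $[\,\cdot\,]_1$ is the $L^2$ component. Suppose the partition contains the division points of $\CJ_n$. The consistency condition $z(T)=(u,1)$ then gives
\begin{equation}\label{pn}
2p_n+\e'(\sW_n^-)^*(\sW_np_n+\beta_n\varphi_n)=0,
\end{equation}
where $\sW_n^-$ is the lower triangular part of $\sW_n$. By \eqref{choice} and Lemma~\ref{lem:kernel}, $\|\sW_n^-\|\le K_n$ and $\e'\|\sW_n^-\|\|\sW_n\|\le1$. Also,
\[
|(\sW_n^-)^*\varphi_n|\ge|\ip{\sW_n^-\varphi_n,\varphi_n}|=\sum_{d<M_n}\Big(1-\frac d{M_n}\Big)\frac{s_n(d)}d\ge K_n-1=\frac3{\e'\beta_n}.
\]
Hence \eqref{pn} has a unique solution, and it satisfies $|p_n|\ge1$.

Take a partition that contains the division points of $\CJ_1,\dots,\CJ_m$ and whose last interval is the rest of $[0,T]$. On that interval the consistency equation is $(2I+G)u=f$, with $G\ge0$ and $f$ given, so it is uniquely solvable. The consistent outcome therefore exists, and $\|u^\Dl\|^2\ge m$. The mesh can be made to tend to $0$ as $m\to\infty$.

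\textbf{Step 3 (No equilibrium).} Suppose $(\bu,z)$ is a mean-field equilibrium. The individual weights are constant, so (D2) holds. By the first assertions of Propositions~\ref{prop:nec} and \ref{prop:compare}, which do not involve $\bom$, we have $\Pi_t=\lim\Pi_t^\Dl$. Thus later controls do not react to a deviation. Along the outcome, the regret on $[t_k,t_{k+1}]$ is therefore
\[
\EE\int_{t_k}^{t_{k+1}}\big|\widehat u+\tfrac12[\sG(t_k)z(T)]_1\big|^2ds .
\]
Since $\sG$ is constant on each active piece, \eqref{eq:def} forces the integrand to vanish there. As $z(T)=(\EE\widehat u,1)$, the coefficients of $\EE\widehat u$ solve \eqref{pn} for every $n$. Then $\|\EE\widehat u\|^2\ge\sum_n|p_n|^2=\infty$, a contradiction.
\end{proof}

\begin{rem}
The monotonicity of $\bar G$ assumed in \cite{Qian} is what makes the threshold logarithmic. Without it, existence can fail for every H\"older exponent $\alpha<1/2$. Let $b(t)\in L^2(0,T)$ equal $\tau_n^{\alpha-1/2}\mathbf 1_{\CJ_n^k}$ for $t\in\CJ_n^k$, vanish at the ends of the blocks and at $T$, and be linear in between. If all $\tau_n\le1$, the form $\e(\|u\|^2+\xi^2+2\xi\ip{b(t),u})$ defines a nonnegative $\alpha$-H\"older function $\sG$. The argument above gives $|p_n|=\e\sqrt{M_n}\,\tau_n^\alpha/(2+\e)$, which exceeds $1$ for large $M_n$.
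\end{rem}

\subsection{Nonuniqueness}\label{sec:nonuniq}
We first build a finite game that amplifies a small perturbation of its cost. We then connect infinitely many such games in series.

Let $L$ be a power of $16$ and $M:=2^L$. Let $\sW$ and $\sH$ be the matrices of Lemma~\ref{lem:kernel} for
\[
s(d)=\big(L^{3/4}+\log_2(M/d)\big)^{-2}\qquad\text{and}\qquad s\equiv\tfrac1{10},
\]
respectively. From now on $s$ denotes the first of these functions. For large $L$ the lemma applies, and gives $\|\sW\|\le\sigma:=10L^{-3/2}$ and $\|\sH\|\le1$. For $w=(p,q)\in\rr^M\times\rr^M$, put $\sC w:=(\sH^*q,\sH p)$ and $\sP w:=p$.

\begin{lem}\label{lem:amp}
Let $|\chi|\le1/2$, $|\theta|\le L^{-2}$ and $\beta>0$. Players $j=0,\dots,M-1$ choose $(p_j,q_j)$ in turn, and player $j$ minimizes
\[
(1+\chi)|w|^2+\theta\ip{\sC w,w}+\sum_{k<j}|(\sW p)_k+\beta\varphi_k|^2 .
\]
There is an absolute constant $c$ such that, for all sufficiently large $L$, the outcome of backward induction satisfies
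\[
|w|\le c\beta L^{-1/2},\qquad \ip{\varphi,q}=-\beta\theta\,\Gamma\quad\text{with }\Gamma\ge c^{-1}\log L .
\]
\end{lem}
\begin{proof}
\textbf{Step 1 (A series expansion).} The costs are coercive, so Proposition~\ref{prop:game} applies, and all its objects depend continuously on the data. Define $\sT:\rr^{2M}\to\rr^M$ by $(\sT v)_k:=(\sW\sP(I-\Pi_{k+1})v)_k$. After exchanging the sums over $j$ and $k$, \eqref{foc} reads
\begin{equation}\label{ampfoc}
(1+\chi)\ip{w,v}+\theta\ip{\sC w,v}+\ip{\sW p+\beta\varphi,\sT v}=0\quad\text{for all }v .
\end{equation}
Put $\sX:=(\theta\sC+\sT^*\sW\sP)/(1+\chi)$. Let $\sE_j$ be the orthogonal projection onto the coordinates of the players $j,\dots,M-1$. The homogeneous version of \eqref{foc} says that $\sE_j(I+\sX)\Pi_j=0$. If $\|\sX\|<1$, this gives
\[
I-\Pi_j=\sE_j+\sum_{m\ge0}(-1)^m(\sE_j\sX)^{m+1}(I-\sE_j).
\]

For an $M\times2M$ matrix $Y$, let $\up Y$ be the matrix whose $k$-th row is that of $Y\sE_{k+1}$, and let $\low Y:=Y-\up Y$. Decompose the set $\{k<j\}$ into the rectangles $G^-\times G^+$ of dyadic blocks $G$. This writes $\up Y$ as a sum of $L$ matrices, each a direct sum of submatrices of $Y$. Hence $\|\up Y\|\le L\|Y\|$. With $Y_0:=\up(\sW\sP)$ and $Y_{m+1}:=\up(Y_m\sX)$, we obtain, row by row,
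\begin{equation}\label{series}
\sT=Y_0+\sum_{m\ge0}(-1)^m\low(Y_m\sX),\qquad \|Y_m\|\le L\sigma(L\|\sX\|)^m .
\end{equation}

If $\|\sT\|\le3L\sigma$, then $\|\sX\|\le2(L^{-2}+3L\sigma^2)=602L^{-2}$. For large $L$, \eqref{series} then improves the bound to $\|\sT\|\le2L\sigma$. The same is true with $\vartheta\sW$ in place of $\sW$, for $0\le\vartheta\le1$. Since $\sT$ is continuous in $\vartheta$ and vanishes at $\vartheta=0$, we conclude that
\[
\|\sT\|\le20L^{-1/2},\qquad\|\sX\|\le602L^{-2}.
\]
Equation \eqref{ampfoc} says that $(1+\chi)(I+\sX)w=-\beta\sT^*\varphi$. This gives the bound on $|w|$.

\textbf{Step 2 (The main term).} Take $v=(0,\varphi)$. The vectors $(\up Y)v$ and $(\low Y)v$ involve only the $q$-columns of $Y$. These columns vanish for $\sW\sP$. For $\sX$, they are those of $\theta\sC/(1+\chi)$. So \eqref{series} gives
\[
\sT v=\frac{\theta}{1+\chi}\Big[\low(Y_0\sC)v+O(L^{-1/2})\Big],\qquad|\sT v|\le c|\theta|L^{1/2}.
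\]
In \eqref{ampfoc}, the terms $\theta\ip{\sC w,v}$ and $\ip{\sW p,\sT v}$ are $O(\beta|\theta|L^{-1/2})$. Therefore
\[
\ip{\varphi,q}=-\frac{\beta\theta}{(1+\chi)^2}\big[\Lambda+O(L^{-1/2})\big],
\]
where
\[
\Lambda:=\ip{\varphi,\low(Y_0\sC)v}=\frac1M\sum_{j\le k<i}\sW_{ki}\sH_{ji}=\frac1{10M}\sum_{j\le k<i}\frac{s(i-k)}{(i-k)(i-j)} .
\]
All terms are positive. Keeping those with $M/4\le k<M/2$, $d:=i-k\le M/4$ and $k-j\le M/4$, we find
\[
\Lambda\ge\frac1{40}\sum_{d\le M/4}\frac{s(d)}d\log\frac M{4d}.
\]
For $L^{3/4}\le l<L$, the indices $d\in(2^{L-l-1},2^{L-l}]$ contribute at least $\frac12(2l+1)^{-2}(l-2)\log2$ to this sum. Summing over $l$ gives $\Lambda\ge c^{-1}\log L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonuniq}]
\textbf{Step 1 (Construction).} Let $n_0$ be large. For $n\ge n_0-1$, put
\[
L_n:=16^{\lceil\sqrt n\,\rceil},\qquad r_n:=L_n^{-2},\qquad \beta_n:=\ell_4(|\CJ_n|)^{1/2}.
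\]
Note that $\beta_n$ has order $(\log n)^{-2}$. For $n\ge n_0$, take a block of size $M_n=2^{L_n}$ on $\CJ_n$, with the matrices $\sW_n$ and $\sC_n$ defined above. We regard the time before $\CJ_{n_0}$ as one idle piece.

Let $\CV_{n_0-1}:=\rr$, $w_{n_0-1}:=\xi$, $\sC_{n_0-1}:=1$ and $\CV_n:=\rr^{2M_n}\otimes\CV_{n-1}$. Choose $2\dim\CV_{n-1}$ orthonormal functions in each $L^2(\CJ_n^k)$, and let $p_{n,k},q_{n,k}\in\CV_{n-1}$ be the corresponding coefficients of $u$. Thus $w_n:=(p_n,q_n)\in\CV_n$. The matrices with index $n$ act on the first tensor factor. With $\bar q_n:=\sum_k\varphi_{n,k}q_{n,k}$, define
\begin{align*}
f_n(t):={}&\sum_k\lambda_{n,k}(t)\,|(\sW_np_n)_k+\beta_n\varphi_{n,k}w_{n-1}|^2\\
&+\beta_n^2\big[|\sC_{n-1}w_{n-1}|^2-(1-\lambda_n'(t))\,|\bar q_n+\sC_{n-1}w_{n-1}|^2\big]\\
&+\beta_n^2\big[|w_{n-1}|^2-(1-\lambda_n''(t))\,|\bar q_n-w_{n-1}|^2\big],\\
\ip{F(t)(u,\xi),(u,\xi)}:={}&\tfrac12(\|u\|^2+\xi^2)+\sum_{n\ge n_0}f_n(t).
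\end{align*}
The first line of $f_n$ is the amplifier. The second passes its output to the preceding block. The third lets the last player of a partition create a small input.

We have $|f_n|\le c(\beta_n^2+\|\sW_n\|^2)(|w_n|^2+|w_{n-1}|^2)$. For large $n_0$ it follows that
\begin{equation}\label{quarter}
\sum_n|f_n(t)|\le\tfrac14(\|u\|^2+\xi^2),
\end{equation}
so $F\ge0$. Each $f_n$ is nondecreasing in $t$. For large $n$ we have $L_n^{3/4}\ge8+\log_2^+(4/|\CJ_n|)$, and hence $s_n(d)^2\le\ell_4(d\tau_n)$. Over a time $r$, the functions $\beta_n^2\lambda_n'$ and $\beta_n^2\lambda_n''$ increase by at most $4\ell_4(r)$. Together with \eqref{incr}, applied coordinatewise, this bounds the increment of $f_n$ by $c\,\ell_4(r)(|w_n|^2+|w_{n-1}|^2)$. So $F$ has modulus $c\,\ell_4$. In particular, (D1) holds with $\bom=\omega=c\,\ell_4$.

\textbf{Step 2 (Recursion).} Up to a constant, twice the cost at time $t$ is $\|u\|^2+\sum_nf_n(t)$. Consider a partition whose last interval is $[t^*,T]$, with $t^*$ in the second preliminary piece of $\CJ_{m+1}$. Suppose it contains all division points before $t^*$.

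Before $t^*$, players outside the active pieces use the zero control. Players within one active piece have the same cost and act as a single player. They use no component of $u$ other than the chosen coefficients. Further nodes before $t^*$ therefore change nothing.

Say that the \emph{state at level $n$} is $(\chi_n,\theta_n)$ if the responses of the players after $\CJ_n$ give
\[
\sum_{j>n}\big(|w_j|^2+f_j(0)\big)=\chi_n|w_n|^2+\theta_n\ip{\sC_nw_n,w_n}
\]
for every history. This is the continuation cost seen by every player in $\CJ_n$ or earlier. Suppose the state lies in the box $\mathcal B_n:=[-\frac12,\frac12]\times[0,r_n]$. In each coordinate of $\CV_{n-1}$, the players in $\CJ_n$ then play the game of Lemma~\ref{lem:amp}, with $\beta$ equal to $\beta_n$ times that coordinate of $w_{n-1}$. By linearity,
\[
w_n=\rho_n\otimes w_{n-1},\qquad \bar q_n=\gamma_nw_{n-1},
\]
where $\rho_n=(p,q)$ is the outcome in the lemma for $\beta=\beta_n$, and $\gamma_n=\ip{\varphi_n,q}$. Substituting in $|w_n|^2+f_n(0)$ shows that the state at level $n-1$ is
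\begin{equation}\label{rec}
\chi_{n-1}=(1+\chi_n)|\rho_n|^2+\theta_n\ip{\sC_n\rho_n,\rho_n}+2\beta_n^2(\gamma_n-\gamma_n^2),\qquad\theta_{n-1}=-2\beta_n^2\gamma_n .
\end{equation}
This map is continuous on $\mathcal B_n$. We have $\beta_n^3\log L_n\to\infty$ and $r_{n-1}\le256r_n$. For large $n_0$, Lemma~\ref{lem:amp} therefore gives
\begin{equation}\label{expand}
|\rho_n|\le\tfrac12,\qquad|\chi_{n-1}|\le\tfrac12,\qquad\frac{\theta_{n-1}}{r_{n-1}}\ge\frac{\theta_n}{r_n},\qquad \theta_{n-1}=0\ \text{ if }\theta_n=0 .
\end{equation}

\textbf{Step 3 (The last player).} Put $\mu:=1-\lambda''_{m+1}(t^*)\in[0,1]$ and $\beta:=\beta_{m+1}$. The last player minimizes
\[
\sum_{j>m}|w_j|^2+\sum_{j>m+1}f_j(0)-\mu\beta^2|\bar q_{m+1}-w_m|^2 .
\]
Every term acts as the identity on the tensor factor $\CV_m$. Her choice is therefore $(w_j)_{j>m}=\rho\otimes w_m$, where $\rho$ minimizes $\ip{\mathsf B\rho,\rho}+2\mu\beta^2\ip{\psi,\rho}$. Here $\psi$ is the unit vector for which $\bar q_{m+1}=\ip{\psi,\rho}w_m$. The operator $\mathsf B$ is continuous in $\mu$, and $\frac12I\le\mathsf B\le\frac32I$ by \eqref{quarter}. Thus $\rho=-\mu\beta^2\mathsf B^{-1}\psi$ and $|\rho|\le2\beta^2$.

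As in \eqref{rec}, there is a state at level $m$, with
\[
\chi_m=O(\beta^4),\qquad \theta_m=2\mu\beta^4\ip{\mathsf B^{-1}\psi,\psi}\ge\mu\beta^4 .
\]
For large $m$ we have $\beta_{m+1}^4\ge r_m$. As $\mu$ increases from $0$, the state therefore traces an arc in $\mathcal B_m$ from the side $\theta=0$ to the side $\theta=r_m$.

\textbf{Step 4 (Passage to the limit).} By \eqref{expand}, the image of such an arc in $\mathcal B_n$ contains such an arc in $\mathcal B_{n-1}$. Fix $\theta^*\in[0,r_{n_0-1}]$. For each large $m$ we can thus choose $t^*=t_m^*$ so that the states at the levels $n_0,\dots,m$ lie in their boxes and $\theta_{n_0-1}=\theta^*$. Choose corresponding partitions $\Dl_m$ with mesh tending to $0$. By a diagonal argument, we may assume that the state at each fixed level converges as $m\to\infty$.

Let $\Sigma\subset[0,T]$ be finite, and let $t\in\Sigma$ with $t<T$. For large $m$, the continuation $\bu_t^{\Dl_m\cup\Sigma}$ does not depend on $\Sigma$. Up to the end of any fixed block $\CJ_n$ after $t$, it is a linear function of the history that depends continuously on the state at level $n$. This part converges. The remainder has norm at most $c\,|w_n|$, and $|w_n|$ decays geometrically in $n$, uniformly in $m$, by \eqref{expand}. Hence the continuations converge.

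By Proposition~\ref{prop:ver}, the limit is an equilibrium strategy. There is no interaction, so it gives a mean-field equilibrium. Its outcome has $\bar q_{n_0}=-\theta^*/(2\beta_{n_0}^2)$, so different values of $\theta^*$ give different outcomes.

Finally, if $[t,t+\e]$ lies in one piece, then $t$ and $t+\e$ can be made consecutive nodes without changing the continuations. No deviation on $[t,t+\e]$ is then profitable, for large $m$ or in the limit.
\end{proof}

\subsection{The Order of Convergence}
\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $h:=1/N$, $R=1$, $F=0$ and $\bar F=I$. Let $\lambda_k$ rise linearly from $0$ to $1$ on the first half of $[kh,(k+1)h]$. Let $p_k$ be $(h/2)^{-1/2}$ times the integral of $u$ over the second half. Define $\bar G:=-\sG$ by
\[
\ip{\sG(t)(u,\xi),(u,\xi)}:=\e\sum_{k<N}(1-\lambda_k(t))\big(h^{\alpha/2}p_k+h^{1/2}\xi\big)^2 .
\]
Over a time $r\le1$, this form changes by at most
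\[
2\e\big(h^\alpha\min\{1,2r/h\}\|u\|^2+2r\xi^2\big)\le4\e r^\alpha(\|u\|^2+\xi^2).
\]
In particular, $\kappa\le4\e$. So Theorem~\ref{thm:main} applies for a small $\e\le1/4$ that does not depend on $N$.

As before, the player who starts at $t$ uses $u=-\frac12[\sG(t)z(T)]_1$. If a partition contains all multiples of $h/2$, this control vanishes. Hence $\widehat u=0$. For the uniform partition of mesh $h$, consistency gives
\[
2p_k+\e h^{\alpha/2}\big(h^{\alpha/2}p_k+h^{1/2}\big)=0 .
\]
Thus $|p_k|\ge\e h^{(1+\alpha)/2}/3$ for each $k$, and $\|u^\Dl\|\ge\e h^{\alpha/2}/3$.
\end{proof}

\end{document}
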